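\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{First-Order Capacity of Noisy Nanopore Channels with a Wide, Band-Limited Pore}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noisy nanopore channel (NNC) with geometric duplications and Gaussian noise, when the pore is a linear low-pass filter that resolves one real number per $N$ bases. Let the signal-to-noise ratio per base, which is proportional to the sampling rate, be $N^\theta$. We prove that as $N\to\infty$, with $\tau$-mers long enough to hold the pore response and a sampling rate at most polynomial in $N$, the Shannon capacity is $(d(\theta)+o(1))(\ln N)/N$ nats per base. Here $d(\theta)=\frac12+\frac{3\theta}{8}$ for $0<\theta<2$, while $d(\theta)=\frac{1+\theta}{2}$, the value for known dwell times, for $-1<\theta\le0$ and for $\theta>2$. Thus $d$ jumps at $\theta=2$, where change-points become detectable. Below the jump, it is first-order optimal to store all the data in the heights of the local extrema of the current. We also treat diffusive motion of the strand: a peak-limited, band-limited Gaussian channel with Wiener timing jitter of any fixed positive strength has capacity pre-log $5/12$, in place of $1/2$.
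\end{abstract}

\section{Introduction}
A nanopore sequencer reads a DNA strand by sampling an electric current. The current depends on several bases at once, and the strand advances at random times. Channel models for these effects were developed in \cite{mao,hulett,mvs}. In the noisy nanopore channel (NNC) of McBain, Viterbo, and Saunderson \cite{mvs}, each window of $\tau$ bases (a $\tau$-mer) is repeated a random number of times and then observed through memoryless noise. A multi-letter formula for its Markov-constrained capacity appears in \cite{msv}, and achievable rates for commercial pores are evaluated in \cite{mv25,mv26}.

Rameshwar and Weinberger \cite{rw} asked for explicit estimates of the capacity. Besides general bounds, they considered two regimes in which the noise can be overcome: long $\tau$-mers with erasure noise, and high sampling rates, where the receiver detects the change-points between $\tau$-mers. Both arguments need neighbouring $\tau$-mers to be easy to tell apart. The lower bound of \cite{mv26} is likewise driven by the jumps between adjacent current levels. But a pore that \emph{averages} over many bases has small jumps. For such a pore the two regimes compete, since memory hides the change-points and sampling exposes them.

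In this paper, we resolve this competition, to first order, for a linear band-limited pore with geometric duplications and Gaussian noise. Suppose that one Nyquist interval of the pore, which we call a \emph{cell}, holds $N$ bases, and that the signal-to-noise ratio (SNR) per base is $\Gamma=N^\theta$. Up to $o(\ln N)$ as $N\to\infty$, the capacity per cell is
\[
\tfrac12\ln N+\tfrac38\ln\Gamma\quad(0<\theta<2),\qquad
\tfrac12\ln N+\tfrac12\ln\Gamma\quad(-1<\theta\le0\ \text{ or }\ \theta>2).
\]
The second expression is also the capacity with known dwell times. So the cost of random dwell times grows with the sampling rate, and then vanishes abruptly when a jump, of order $1/N$, exceeds the noise $\Gamma^{-1/2}$ in the mean of one dwell.

The exponent $3/8$ has a short heuristic explanation. On a slope of the signal, a change of level looks like a change of timing. At a local extremum it does not. Averaging over $\eps$ cells around an extremum leaves noise $(N\Gamma\eps)^{-1/2}$. Over this stretch the position drifts by $(\eps/N)^{1/2}$, on a slope of order $\eps$. The two errors balance at $\eps=\Gamma^{-1/4}$, where each equals $N^{-1/2}\Gamma^{-3/8}$. Our code places nearly one extremum in every cell and stores the data in the heights. The converse must exclude two ways of doing better: the encoder could use very flat signals, and the decoder could pool faint evidence about the individual steps over a long time.

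The same method applies when the strand moves by drift and diffusion, a common model for solid-state pores \cite{ling}. This gives the band-limited Gaussian channel with Wiener timing jitter. Under a peak constraint, we show that its capacity is $(\frac5{12}+o(1))\ln\mathrm{SNR}$ per Nyquist interval as $\mathrm{SNR}\to\infty$.

For synchronization channels in general we refer to \cite{cr,isw}. The exact results in \cite{kov} and the clock-drift model of \cite{yeung} have no additive noise. Fractional pre-logs are known for oversampled Wiener \emph{phase} noise \cite{gk,br}, which multiplies the signal and does not move its argument. We know of no earlier determination of the exponents above. Several of our tools are borrowed. Extrema are standard landmarks for time-warped curves \cite{kg}, and kernel estimates of their heights are studied in \cite{muller}. Our strands are produced by one-bit $\Sigma\Delta$ modulation \cite{dd,gunturk}. The converse bounds a Jeffreys volume, in the spirit of \cite{cb}, by a computation of Kac--Rice type \cite{aw}. The local-time approximation in Section~\ref{sec:diff} is of the kind studied in \cite{jacod}.

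\section{Notation and Preliminaries}
\subsection{Notation}
Logarithms are natural, and frequencies are angular. A bounded function with spectrum in $[-\pi,\pi]$ obeys Bernstein's inequality $\|u^{(k)}\|_\infty\le\pi^k\|u\|_\infty$, which we use without comment. The letter $C$ denotes a constant that may change from line to line. It may depend on fixed parameters, but not on $N$, the SNR, or the input. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the input.

Each proof uses a small exponent $c>0$, which is sent to zero at the end. We let $P$ be an integer with $P\sim N^c$, and put $G:=\lceil P^{2/3}\rceil$. A quantity is \emph{negligible} if it is $O(P^{-k})$ for every $k$.

\subsection{Channel Model}\label{sec:model}
The bases take values in a finite set $\mathcal X\subset[-1,1]$ that contains $\pm1$. The \emph{pore response} is a fixed real Schwartz function $g$ whose Fourier transform is nonzero exactly on $(-\pi,\pi)$. The $j$th $\tau$-mer of a strand $b$ is $S_j=(b_{j+i}:-\lfloor\tau/2\rfloor\le i<\lceil\tau/2\rceil)$, and its level is
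\[
f(S_j):=\frac1N\sum_{-\lfloor\tau/2\rfloor\le i<\lceil\tau/2\rceil}b_{j+i}\,g(-i/N).
\]
The $\tau$-mers $S_0,\dots,S_{m-1}$ are duplicated according to i.i.d.\ geometric dwell times on $\{1,2,\dots\}$ with mean $L$ and sum $T_m$. Equivalently, the output is
\[
Y_t=f(S_{J_t})+\sigma Z_t,\qquad 1\le t\le T_m,
\]
where $J_1=0$, the increments of $J$ are i.i.d.\ $\mathrm{Ber}(1/L)$, and the $Z_t$ are i.i.d.\ standard Gaussian. This is the NNC of \cite{mvs,rw}, with the duplication and noise laws of \cite{mv26}. When convenient, we pad the strand and let $J$ and $Y$ run forever.

Throughout, for fixed $c_0>0$ and $\theta>-1$, we assume that
\begin{equation}\label{eq:regime}
\tau\ge N^{1+c_0},\qquad 2\le L\le N^{1/c_0},\qquad \Gamma:=L/\sigma^2=N^\theta .
\end{equation}
This covers both a growing sampling rate at fixed noise, and decreasing noise at a fixed sampling rate. The SNR per cell is $\rho:=N\Gamma$. By \eqref{eq:regime}, $f(S_j)$ differs negligibly from $u_b(j/N)$, where
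\[
u_b(x):=\frac1N\sum_{i\in\mathbb Z}b_i\,g(x-i/N).
\]
This function has spectrum in $[-\pi,\pi]$, and $\|u_b\|_\infty\le A$ for a constant $A=A(g)$.

\subsection{Channel Capacity}
Let $\mathsf C_N$ be the supremum of the rates, in nats per base, of codes whose average error probability vanishes as $m\to\infty$. Let $\mathsf C_N^{\rm known}$ be the same quantity when the receiver is also given the dwell times. Our main result is as follows.

\begin{theorem}\label{thm:main}
Under \eqref{eq:regime}, for $\theta\ne2$,
\[
\lim_{N\to\infty}\frac{N\mathsf C_N}{\ln N}=d(\theta):=
\begin{cases}
\frac{1+\theta}2,&-1<\theta\le0,\\
\frac12+\frac{3\theta}8,&0<\theta<2,\\
\frac{1+\theta}2,&\theta>2.
\end{cases}
\]
Moreover, $N\mathsf C_N^{\rm known}/\ln N\to\frac{1+\theta}2$ for every $\theta>-1$.
\end{theorem}

\begin{remark}
The ergodic-capacity of \cite{msv,rw} allows only first-order Markov sources on $\tau$-mers, and is at most $\mathsf C_N$. Our upper bounds therefore apply to it. Our lower bounds use block codes, and concern $\mathsf C_N$.
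\end{remark}

\subsection{Organization of the Paper}
Sections~\ref{sec:ach} and~\ref{sec:conv} prove the lower and upper bounds in Theorem~\ref{thm:main}. Section~\ref{sec:diff} treats diffusive motion. One smoothness estimate is proved in the Appendix.

\section{Achievable Rates via Extrema and Change-Points}\label{sec:ach}
\begin{theorem}\label{thm:ach}
Under \eqref{eq:regime}, $\liminf N\mathsf C_N/\ln N\ge d(\theta)$ for $\theta\neq2$, and $\liminf N\mathsf C^{\rm known}_N/\ln N\ge\frac{1+\theta}2$ for all $\theta>-1$.
\end{theorem}

\subsection{Signals with Controlled Extrema}
Fix $\eta\in(0,1/4)$. Let $\psi(y):=\phi(y)\sin(\pi y)/(\pi y)$, where $\phi$ is a real Schwartz function with $\phi(0)=1$ and spectrum in $[-\eta\pi,\eta\pi]$. Let $\cI$ be the set of integers in $[2G,P-2G]$. For $a\in[-\alpha,\alpha]^{\cI}$, put
\[
U_a(y):=\cos\pi y+\sum_{k\in\cI}a_k\psi(y-k).
\]
Each derivative of $U_a$ is bounded uniformly in $a$ and $P$. Choose $\kappa\in(0,1/12]$ with $3\kappa\sup_y\sum_k|\psi'(y-k)|\le\frac12$. Then, for every real vector $a$ and every $k\in\cI$,
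\begin{equation}\label{eq:diag}
\Big|\sum_ia_i\psi(y-i)-a_k\Big|\le\tfrac12\|a\|_\infty\qquad\text{if }|y-k|\le3\kappa .
\end{equation}
Take the constant $\alpha>0$ so small that on each of these intervals $(-1)^{k+1}U_a''\ge1$, and $U_a$ has its extremum at a point $y_k(a)$ within $\kappa/4$ of $k$. In particular, $|U_a'|\ge\kappa/4$ on $[k+\kappa/2,k+3\kappa]$. Let $M_k(a):=U_a(y_k(a))$ be the height of the extremum.

\begin{lemma}\label{lem:peaks}
We have $\|M(a)-M(a')\|_\infty\ge\frac12\|a-a'\|_\infty$.
\end{lemma}
\begin{proof}
The difference $M_k(a)-M_k(a')$ lies between the values of $U_a-U_{a'}$ at $y_k(a)$ and at $y_k(a')$. Apply \eqref{eq:diag} to $a-a'$, at an index $k$ that maximizes $|a_k-a'_k|$.
\end{proof}

These signals can be written with two bases. Put $N_1:=\lceil(1+2\eta)N\rceil$ and $n_0:=PN_1$.

\begin{lemma}\label{lem:synth}
There is a constant $\beta>0$ such that, for every fixed $r$ and every $a$, some word $(b_0,\dots,b_{n_0-1})\in\{\pm1\}^{n_0}$ satisfies
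\[
f(S_j)=\beta U_a(j/N_1)+O(N^{-r})\qquad\text{for }G\le j/N_1\le P-G,
\]
whatever the bases outside the word.
\end{lemma}
\begin{proof}
The spectrum of $x\mapsto U_a(xN/N_1)$ lies in a fixed compact subset of $(-\pi,\pi)$, on which $g$ can be inverted by a Schwartz kernel. Hence $\beta U_a(xN/N_1)=(g*\mu)(x)$ for a real $\mu$ with spectrum in $[-\pi,\pi]$, and $|\mu|\le\frac12$ if $\beta$ is small. By Poisson summation, $(g*\mu)(x)=\frac1N\sum_i\mu(i/N)g(x-i/N)$.

We now follow \cite{gunturk}. Let $\chi_s$, for $s\in\{1,\Delta,2\Delta,\dots,(r-1)\Delta\}$, be the Lagrange weights with $\sum_s\chi_sq(s)=q(0)$ for all polynomials $q$ of degree below $r$. As $\Delta\to\infty$, $\chi_1$ tends to $1$ and the other weights tend to $0$. Fix an integer $\Delta$ with $\sum_s|\chi_s|\le\frac32$. Starting from $v_i=0$ for $i<0$, set
\[
z_i=\mu(i/N)+\sum_s\chi_sv_{i-s},\qquad b_i=\operatorname{sign}z_i\in\{\pm1\},\qquad v_i=z_i-b_i .
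\]
By induction $|z_i|\le2$ and $|v_i|\le1$. Also $\mu(i/N)-b_i=v_i-\sum_s\chi_sv_{i-s}$. Let $x=j/N$. Indices near or beyond the ends of the word contribute negligibly at $x$. Up to these, $(g*\mu)(x)-u_b(x)$ equals
\[
\frac1N\sum_iv_i\Big[g\big(x-\tfrac iN\big)-\sum_s\chi_s\,g\big(x-\tfrac{i+s}N\big)\Big],
\]
which is $O(N^{-r})$ by Taylor's theorem and the decay of $g^{(r)}$.
\end{proof}

\subsection{Two Estimators}
Consider the samples generated by one such word, numbered from $t=1$. We take $r$ large enough that $N^{-cr}\le\rho^{-1}N^{-2}$. Put $X_t:=J_t/N_1$ and $\ell_*:=N_1L$. By the Chernoff bound and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:timing}
\big|J_t-J_{t'}-(t-t')/L\big|\le P\big(1+\sqrt{|t-t'|/L}\big)\qquad\text{for all }t,t'\le2n_0L .
\end{equation}
On this event $X_t=t/\ell_*+o(1)$, so Lemma~\ref{lem:synth} applies to every sample used below. Define
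\[
\eps:=\max\big\{N^{-1/2},\min\{N^{-c},\Gamma^{-1/4}\}\big\},\qquad
\delta:=(\rho\eps)^{-1/2}+\eps^{3/2}N^{-1/2}.
\]

\begin{proposition}\label{prop:ext}
From the samples with $|t/\ell_*-k|<\kappa$ for some $k\in\cI$, one can compute $\hat a\in[-\alpha,\alpha]^\cI$ such that $\|\hat a-a\|_\infty\le CP\delta$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Let $s_0:=\lfloor\eps\ell_*\rfloor$. Least-squares polynomial fitting gives weights $w_s$, $|s|\le s_0$, with $|w_s|\le C/s_0$ and $\sum_sw_ss^i=\mathbf 1\{i=0\}$ for $0\le i<r$. Put $\hat Y_t:=\beta^{-1}\sum_sw_sY_{t+s}$. The noise in $\hat Y_t$ has variance at most $C/(\rho\eps)$. With probability $1-o(1)$, it is at most $P\delta$ in absolute value for all $t$.

On \eqref{eq:timing}, we have $|X_{t+s}-X_t-s/\ell_*|\le\eps_1$ for $|s|\le s_0$, where $\eps_1:=CP\sqrt{\eps/N}\le\eps$. Therefore
\[
U_a(X_{t+s})=U_a(X_t+s/\ell_*)+O\big((|U_a'(X_t)|+\eps)\eps_1\big).
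\]
Also $\sum_sw_sU_a(X_t+s/\ell_*)=U_a(X_t)+O(\eps^r)$, and $\eps_1^2\le\eps\eps_1\le CP\delta$. It follows that
\[
|\hat Y_t-U_a(X_t)|\le C\eps_1|U_a'(X_t)|+CP\delta .
\]
For even $k$, let $\hat M_k$ be the maximum of $\hat Y_t$ over $|t/\ell_*-k|\le\kappa/2$. With $z=|X_t-y_k|$, concavity gives
\[
U_a(X_t)+C\eps_1|U_a'(X_t)|\le M_k-z^2/2+C\eps_1z\le M_k+C\eps_1^2 .
\]
The walk has unit steps, so at one of these times $z\le1/N_1\le\eps_1$. Hence $|\hat M_k-M_k|\le CP\delta$. For odd $k$ use the minimum. Let $\hat a$ minimize $\|M(\hat a)-\hat M\|_\infty$, and apply Lemma~\ref{lem:peaks}.
\end{proof}

When $\theta>2$, this estimate is accurate enough to identify the plateaus between change-points.

\begin{proposition}\label{prop:cp}
If $\theta>2$, or if the dwell times are known, then $a$ can be estimated to within $CP\rho^{-1/2}$ in the supremum norm, with probability $1-o(1)$.
\end{proposition}
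\begin{proof}
Let $\mathcal T_k:=\{t:\kappa\le t/\ell_*-k\le2\kappa\}$. On \eqref{eq:timing}, $X_t\in[k+\kappa/2,k+3\kappa]$ for $t\in\mathcal T_k$.

Suppose $\theta>2$. Then $\delta\le2N^{-5/4}$, so Proposition~\ref{prop:ext} gives $\|U_{\hat a}-U_a\|_\infty=o(1/N)$. Cut $\mathcal T_k$ into disjoint triples of consecutive windows, each window having $\ell_1:=\lceil\sigma^2N^2P\rceil$ samples. For $c<\theta-2$ we have $\ell_1\le L$. With probability $1-o(1)$, the mean of the noise over every outer window of a triple is $o(1/N)$.

Label each outer window by the integer $j$, with $j/N_1\in[k+\kappa/2,k+3\kappa]$, for which $\beta U_{\hat a}(j/N_1)$ is nearest to the mean of the window. These values are monotone in $j$ and at least $1/(CN)$ apart. So the label lies between the first and last values of $J_t$ in the window. If the two labels of a triple both equal $j$, then $J_t=j$ throughout the middle window, because $J$ is nondecreasing. In that case we \emph{keep} the samples of the middle window.

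The middle window is kept whenever the triple contains no step. This happens independently across triples, with probability at least $(1-1/L)^{3L}\ge4^{-3}$. Each $\mathcal T_k$ has at least $N/C$ triples. Hence, with probability $1-o(1)$, each $\mathcal T_k$ has at least $NL/C$ kept samples, all with known positions. The selection does not depend on the noise in the middle windows. If the dwell times are known, we simply keep all of $\mathcal T_k$.

In both cases, average $Y_t/\beta-\cos\pi X_t$ over the kept samples of $\mathcal T_k$. With probability $1-o(1)$, the result is $(\mathsf Ta)_k+O(P\rho^{-1/2})$ for all $k$, where the matrix $\mathsf T$ is known to the receiver. By \eqref{eq:diag}, $\|\mathsf T-I\|_{\infty\to\infty}\le\frac12$. Inverting $\mathsf T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ach}}
The following standard argument turns the estimators into codes.

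\begin{lemma}\label{lem:list}
Suppose that each word of $\cA^n$ is assigned a channel input. Suppose that the receiver can form a list of at most $Q^n$ words which, with probability tending to $1$ uniformly as $n\to\infty$, contains a word agreeing with the transmitted one in at least $(1-\eta)n$ places. Then all rates below $(1-\eta)\ln|\cA|-\ln(2Q)$ per symbol of $\cA$ are achievable.
\end{lemma}
\begin{proof}
Draw the codewords independently and uniformly. A wrong codeword has this much agreement with some word of the list with probability at most $(2Q)^n|\cA|^{-(1-\eta)n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Let $\delta_*:=\rho^{-1/2}$ when Proposition~\ref{prop:cp} applies, and $\delta_*:=\delta$ otherwise. Let $\cA$ be a grid of spacing $P^2\delta_*$ in $[-\alpha,\alpha]^\cI$. Send a word of $\cA^n$ by concatenating the words of Lemma~\ref{lem:synth}. Given the true boundaries between their outputs, each symbol is decoded wrongly with probability $o(1)$. These errors are independent given the input.

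The receiver tries every way of cutting the output into $n$ pieces. With probability tending to $1$, there are at most $2nn_0L$ samples, so we may take $Q=2en_0L$ in Lemma~\ref{lem:list}. Since $\ln Q=O(\ln N)$, the rate per cell is at least
\[
\frac{1-\eta}{1+2\eta}\,\ln\frac1{P^2\delta_*}-o(\ln N).
\]
For $\theta\le0$ we have $\delta\le2N^{c/2}\rho^{-1/2}$. For $0<\theta<2$ and $c<\theta/4$ we have $\delta=2N^{-1/2}\Gamma^{-3/8}$. Let $c$ and $\eta$ tend to zero.
\end{proof}

\section{Matching Upper Bounds on the Capacity}\label{sec:conv}
\begin{theorem}\label{thm:conv}
Under \eqref{eq:regime}, $\limsup N\mathsf C_N^{\rm known}/\ln N\le\frac{1+\theta}2$. If $0<\theta<2$, then $\limsup N\mathsf C_N/\ln N\le\frac12+\frac{3\theta}8$.
\end{theorem}
Since $\mathsf C_N\le\mathsf C_N^{\rm known}$, this theorem and Theorem~\ref{thm:ach} together give Theorem~\ref{thm:main}.

\subsection{Reduction to a Covering Problem}
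Take $P$ odd. Let $\cV$ be the $P$-dimensional space of real trigonometric polynomials with period $P$ and frequencies in $(-\pi,\pi)$, with norm $\|h\|^2=\int_0^Ph^2$. Evaluation at a point has norm $1$ on $\cV$, so $\|h\|_\infty\le\|h\|$. Let $\cB:=\{u\in\cV:\|u\|_\infty\le A\}$.

Put $\ell:=\lceil PL\rceil$, and let $T=k_0\ell$ be the largest multiple of $\ell$ not exceeding $(P-4G)NL$. Then $T\sim PNL$ and $k_0\le N$. For $u\in\cV$, let $\PP_u$ be the law of $(u(J_t/N)+\sigma Z_t)_{t\le T}$. Conditioning on the walk gives
\begin{equation}\label{eq:kl}
D(\PP_u\|\PP_v)\le\rho P\|u-v\|_\infty^2 .
\end{equation}

\begin{lemma}\label{lem:red}
Suppose there are $\mathsf M$ laws such that each $\PP_u$, $u\in\cB$, is within total variation $o(1)$ of one of them. Then $N\mathsf C_N\le(1+o(1))P^{-1}\ln\mathsf M+o(\ln N)$. The same holds for $\mathsf C_N^{\rm known}$, if the increments of $J$ are included in $\PP_u$.
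\end{lemma}
\begin{proof}
Let $\Omega$ be the uniform message of a reliable code of length $m$, and let $n:=\lceil(1+1/P)mL/T\rceil$. With probability tending to $1$ as $m\to\infty$, the output is determined by $T_m$ and $Y_1,\dots,Y_{nT}$. Since $H(T_m)=O(\ln m)$, Fano's inequality reduces the claim to a bound on $I(\Omega;Y_1,\dots,Y_{nT})$.

Cut these samples into $n$ pieces $Y^{(i)}$ of length $T$, and let $J^{(i)}$ be the value of $J$ at the first sample of piece $i$. Given $(\Omega,J^{(i)})$, the piece is independent of the earlier ones. So the mutual information is at most $\sum_iI(\Omega,J^{(i)};Y^{(i)})$.

Shift the strand so that $J^{(i)}=0$, and repeat its bases with indices in $[-2GN,(P-2G)N)$ periodically. The signal of this periodic strand lies in $\cB$. It differs negligibly from the true levels on $[-G,P-3G]$, and $J_t/N$ leaves this interval during the piece with negligible probability. Round this signal to a point $U$ of a $(\rho P)^{-1}$-net of $\cB$ with $e^{O(P\ln N)}$ points. As in \eqref{eq:kl}, the conditional law of $Y^{(i)}$ has divergence $o(1)$ from $\PP_U$. Hence $I(\Omega,J^{(i)};Y^{(i)})\le I(U;Y^{(i)})+o(1)$.

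By Pinsker's inequality and the hypothesis, we can couple $Y^{(i)}$ with a vector $Y^\circ$ whose law given $U$ is one of the $\mathsf M$ laws, so that they differ with probability $o(1)$. Reveal $Y^\circ$, then whether they differ, and then $Y^{(i)}$ if they do. This gives
\[
I(U;Y^{(i)})\le\ln\mathsf M+\ln2+o(1)\cdot O(P\ln N).
\]
Finally, $\lim_m n/m=(1+o(1))/(PN)$.
\end{proof}

\subsection{Flat Signals Are Rare}
In this subsection $\eps$ is any number in $[\rho^{-1/3},1]$. For $u,h\in\cV$, define
\[
\omega_u:=\frac{\eps^2}{\eps^2+(u')^2},\qquad
q_u(h):=\|h\|^2+\frac1\eps\int_0^P\omega_uh^2+\rho^4h(0)^2,\qquad
R:=\frac{1}{P^3\sqrt{\rho\eps}} .
\]
Note that $R\le\eps/P^3$. We call $u+h$ \emph{close to} $u$ if $q_u(h)\le R^2$. We will show that, for a suitable $\eps$, close signals cannot be distinguished. The form $q_u$ is large when $u$ has long flat stretches. The next lemma shows that such signals are too rare to affect the covering number. We use repeatedly that
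\begin{equation}\label{eq:comp}
q_v\le3q_u\qquad\text{if }\|u-v\|\le R,
\end{equation}
which holds because then $\|u'-v'\|_\infty\le\eps$.

\begin{lemma}\label{lem:cover}
There are at most $\rho^5\big(CP^{9/2}\sqrt{\rho\eps}\big)^P$ points of $\cB$ such that every point of $\cB$ is close to one of them.
\end{lemma}
\begin{proof}
Take a maximal family $u_1,\dots,u_{\mathsf M}$ in $\cB$ for which the ellipsoids $E_i:=u_i+\{h:q_{u_i}(h)\le R^2/16\}$ are disjoint. The corresponding ellipsoid of any $u\in\cB$ meets some $E_i$. By \eqref{eq:comp}, $q_{u_i}(u-u_i)^{1/2}\le(1+\sqrt3)R/4$, so $u$ is close to $u_i$.

The unit ball of $\cV$ has volume at least $P^{-P/2}$. By \eqref{eq:comp}, $\int_{E_i}(\det q_v)^{1/2}dv\ge(R/(4\sqrt{3P}))^P$. Since $\det q_v\ge1$,
\begin{equation}\label{eq:vol}
\mathsf M\le\big(4\sqrt{3P}/R\big)^P\int_{\|v\|\le(A+1)\sqrt P}\det q_v\,dv .
\end{equation}

Let $\cV_0$ be the subspace of functions with mean zero, and let $k_x\in\cV_0$ represent evaluation at $x$ on $\cV_0$. Then $\|k_x\|\le1$. We remove the term at $0$ by the rank-one determinant formula, and the constant direction by Fischer's inequality. This gives $\det q_v\le(1+\rho^4)(1+1/\eps)F(v')$, where, with the determinant taken on $\cV_0$,
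\begin{align*}
F(z)&:=\det\Big(I+\int_0^P\frac{\eps}{\eps^2+z(x)^2}\,k_x\otimes k_x\,dx\Big)\\
&=\sum_{j\ge0}\frac1{j!}\int_{[0,P]^j}\det\Sigma(x)\prod_{i=1}^j\frac{\eps}{\eps^2+z(x_i)^2}\,dx .
\end{align*}
The second line is the Fredholm expansion, and $\Sigma(x)$ is the Gram matrix of $k_{x_1},\dots,k_{x_j}$.

Now let $z$ be a standard Gaussian vector in $\cV_0$. The vector $(z(x_i))_{i\le j}$ has this same matrix $\Sigma(x)$ as its covariance. When $\det\Sigma>0$, its density is at most $(2\pi)^{-j/2}(\det\Sigma)^{-1/2}$. Also $\int_{\mathbb R}\eps(\eps^2+s^2)^{-1}ds=\pi$, and $\det\Sigma\le1$ by Hadamard's inequality. Therefore
\[
\E F(z)\le\sum_{j\ge0}\frac{(P\sqrt{\pi/2})^j}{j!}=e^{P\sqrt{\pi/2}} .
\]
On the ball $\|z\|\le\pi(A+1)\sqrt P$ the Gaussian density is at least $e^{-CP}$, so the integral of $F$ over this ball is at most $e^{CP}$. Differentiation has determinant at least $P^{-P}$ on $\cV_0$. The constant coordinate of $v$ ranges over an interval of length $C\sqrt P$. So the integral in \eqref{eq:vol} is at most $\rho^5(CP)^P$.
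\end{proof}

Next we construct the displacement that hides a perturbation. Let $u,u+h\in\cB$, with $u+h$ close to $u$, and let $v$ be any point of the segment between them. Put $\omega:=\omega_v$ and
\[
\zeta:=-\frac{hv'}{\eps^2+(v')^2},\qquad\Psi:=|h|\sqrt\omega+\eps\|h\| .
\]

\begin{lemma}\label{lem:field}
We have $|h+\zeta v'|\le\Psi$, $\|\zeta\|_\infty\le R/\eps$, $|\zeta(0)|\le\rho^{-2}/\eps$, and $\rho\int_0^P\Psi^2\le CP^{-5}$. If $1+|y-y'|/\eps\le D$, then $\omega(y)/\omega(y')\in[(CD^2)^{-1},CD^2]$, and
\[
\Psi(y')\le CD\Psi(y),\qquad|\zeta(y')-\zeta(y)|\le CD^2\eps^{-2}\sqrt{\omega(y)}\,\Psi(y)\,|y-y'| .
\]
\end{lemma}
\begin{proof}
We have $h+\zeta v'=h\omega$ and $|\zeta|\le|h|/\eps$, which give the first three bounds. By \eqref{eq:comp}, $\rho\int\Psi^2\le6\rho\eps R^2(1+\eps P)\le CP^{-5}$. The function $\omega^{-1/2}$ is at least $1$ and is $(C/\eps)$-Lipschitz, which gives the comparison for $\omega$. Together with $\|h'\|_\infty\le\pi\|h\|$, this gives the one for $\Psi$. Finally,
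\[
|\zeta'|\le|h'|\sqrt\omega/\eps+|hv''|\,\omega/\eps^2\le C\eps^{-2}\sqrt\omega\,\Psi . \qedhere
\]
\end{proof}

\subsection{Hiding a Perturbation in the Dwell Times}\label{sec:hide}
\begin{proposition}\label{prop:hide}
Let $0<\theta<2$, $c<\min\{\theta/4,1-\theta/2\}$, and $\eps=\Gamma^{-1/4}$. If $u,u+h\in\cB$ and $u+h$ is close to $u$, then $\|\PP_{u+h}-\PP_u\|_1=o(1)$.
\end{proposition}

We would like to move the walk by $N\zeta$ bases. But $N\zeta$ is not an integer, and rounding it costs about $\Gamma/N$ in divergence per cell, which is too much for $\theta>1$. We therefore replace the fractional move by a signed combination of integer moves.

Fix $v$ on the segment from $u$ to $u+h$, and split the $T$ samples into $k_0$ groups of $\ell$. A group has a starting index $x$ and a step vector $e$ with law $\mu:=\mathrm{Ber}(1/L)^{\otimes\ell}$. The next group starts at $x+|e|$, where $|e|:=\sum_te_t$. The samples of the group have mean
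\[
\mathbf m(x,e):=\Big(v\big((x+e_1+\dots+e_{t-1})/N\big)\Big)_{t\le\ell},
\]
which makes sense for real $x$ and $e$. With $\varphi$ the density of $\mathcal N(0,\sigma^2I_\ell)$, put
\[
p_x(n,y):=\sum_{e:\,|e|=n}\mu(e)\,\varphi(y-\mathbf m(x,e)),\qquad n\in\mathbb Z,\ y\in\mathbb R^\ell .
\]
Define commuting shifts by $(\mathsf Ap)_x:=p_{x+1}$ and $(\mathsf Bp)_x(n,y):=p_x(n-1,y)$. The $L^1$ norm of $p_x$ is taken over $(n,y)$. The assumption $\theta<2$ makes one step almost invisible within a group:
\begin{equation}\label{eq:faint}
\ell/(N\sigma)^2\le2P\Gamma/N^2\le C/P .
\end{equation}
The following consequence is proved in the Appendix.

\begin{lemma}\label{lem:smooth}
For fixed $i,j\ge0$ and all real $x$, $\|\partial_x^i(\mathsf B-1)^jp_x\|_1\le CP^{-(i+j)/2}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:hide}]
A dot denotes the derivative in $v$ in the direction $h$. It suffices to show that $\|\dot\PP_v\|_1=o(1)$, uniformly on the segment. Fix $r$ with $P^{-(r+1)/2}\le N^{-3}$. Let
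\[
\lambda(z):=\sum_{i=1}^r\frac{(-1)^{i-1}}{i}(z-1)^i
\]
be the truncated logarithm, and let $\xi(x):=N\zeta(x/N)$. Then $|\xi|\le N$ and $\xi(0)=o(1)$.

\emph{Step 1: A telescoping identity.} For a family $F=(F(x))_{x\in\mathbb Z}$ of integrable functions, define
\[
(\cK F)(x):=\sum_np_x(n,\cdot)\otimes F(x+n),\qquad(\cD F)(x):=\xi(x)\,(\lambda(\mathsf S)F)(x),
\]
where $(\mathsf SF)(x)=F(x+1)$. Let $\mathbf 1$ be the family of scalars equal to $1$. The density of $\PP_v$ is $(\cK^{k_0}\mathbf 1)(0)$, and $\cD\mathbf 1=0$. Put $\mathcal R:=\dot\cK+\cD\cK-\cK\cD$. The commutators telescope, so
\begin{equation}\label{eq:tele}
\dot\PP_v=\sum_{k=1}^{k_0}(\cK^{k-1}\mathcal R\cK^{k_0-k}\mathbf 1)(0)-(\cD\cK^{k_0}\mathbf 1)(0).
\end{equation}
The last term has norm at most $C|\xi(0)|=o(1)$. The operator $\mathcal R$ has the form of $\cK$, with $p_x$ replaced by
\[
\mathcal R_x=\dot p_x+\xi(x)\,(\lambda(\mathsf{AB})p)_x-\lambda(\mathsf B)\big[\xi(x+\cdot)\,p_x\big].
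\]

\emph{Step 2: Cancellation.} The difference $\lambda(\mathsf{AB})-\lambda(\mathsf A)-\lambda(\mathsf B)$ is a polynomial in $\mathsf A-1$ and $\mathsf B-1$ whose monomials all have degree above $r$. The operator $\lambda(\mathsf A)-\partial_x$ annihilates polynomials in $x$ of degree at most $r$. By Lemma~\ref{lem:smooth} and Taylor's theorem, both send $p$ to functions of norm $O(N^{-3})$. Thus, up to $O(N^{-2})$ in norm,
\[
\mathcal R_x=\big(\dot p_x+\xi(x)\partial_xp_x\big)-\lambda(\mathsf B)\big[(\xi(x+\cdot)-\xi(x))\,p_x\big].
\]
The event $|e|>3P/2$ has negligible probability, so we may insert $\mathbf 1\{n\le3P/2\}$ inside the square brackets. Call the two resulting terms $\mathcal R'_x$ and $\mathcal R''_x$. Each has total mass zero, since $p_x$ has mass one and $\lambda(1)=0$.

\emph{Step 3: The remaining terms are local.} Write $\Psi$ for $\Psi(x/N)$. The term $\mathcal R'_x$ is the derivative of a Gaussian mixture when the mean of sample $t$ moves in the direction
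\[
z_t=h(X_t)+\zeta(x/N)v'(X_t),\qquad X_t:=(x+e_1+\dots+e_{t-1})/N .
\]
Since $1/N\le\eps^2$, Lemma~\ref{lem:field} gives $|z_t|\le C(1+|e|)(1+\eps|e|)^2\Psi$. Also $\eps P\le1$. By the Cauchy--Schwarz inequality,
\[
\sum_n\int\frac{(\mathcal R'_x)^2}{p_x}\le\frac{\E\sum_tz_t^2}{\sigma^2}\le CP^3\Gamma\Psi^2 .
\]

For $\mathcal R''_x$, let $0\le n\le3P/2$ and $0\le i\le r$. Lemma~\ref{lem:field} gives $|\xi(x+n)-\xi(x)|\le CP\sqrt\Gamma\,\Psi$. Since $L\ge2$, the binomial probabilities satisfy $\Pr[|e|=n]\le C\Pr[|e|=n+i]$. Couple the uniform step sets of sizes $n$ and $n+i$ by inclusion. Their mean vectors $\mathbf m,\mathbf m'$ satisfy $\|\mathbf m-\mathbf m'\|_2\le C\sigma$, by \eqref{eq:faint}. Now use the joint convexity of $(s,t)\mapsto s^2/t$ and the identity $\int\varphi(y-\mathbf m)^2/\varphi(y-\mathbf m')\,dy=e^{\|\mathbf m-\mathbf m'\|_2^2/\sigma^2}$. They give
\[
\int\frac{p_x(n,y)^2}{p_x(n+i,y)}\,dy\le C\Pr[|e|=n].
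\]
It follows that $\sum_n\int(\mathcal R''_x)^2/p_x\le CP^2\Gamma\Psi^2$.

In summary, $\mathcal R_x=\Upsilon_xp_x$ up to $O(N^{-2})$ in norm. Under $p_x$, the function $\Upsilon_x(n,y)$ has mean zero and variance at most $CP^3\Gamma\Psi(x/N)^2$.

\emph{Step 4: Summation.} Let $x_k$ be the starting index of group $k$. The variables $\Upsilon_{x_k}$, evaluated on group $k$, are martingale differences. Since $k_0\le N$, \eqref{eq:tele} gives
\[
\|\dot\PP_v\|_1\le\E\Big|\sum_k\Upsilon_{x_k}\Big|+o(1)\le\Big(CP^3\Gamma\sum_k\E\Psi(x_k/N)^2\Big)^{1/2}+o(1).
\]
The sequence $x_k$ is nondecreasing, stays put with probability at most $1/2$, and has $\E x_{k_0}\le PN$. So it visits each residue class modulo $PN$ at most four times in expectation. By Lemma~\ref{lem:field}, $\sum_k\E\Psi(x_k/N)^2\le CN\int_0^P\Psi^2$. The quantity under the square root is therefore $O(P^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
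The bound \eqref{eq:kl} also holds when the walk is observed. Apply Lemma~\ref{lem:red} to a $P^{-1}\rho^{-1/2}$-net of $\cB$ with at most $(CP^{3/2}\sqrt\rho)^P$ points. This gives $\limsup N\mathsf C_N^{\rm known}/\ln N\le\frac{1+\theta}2+\frac{3c}2$.

For $0<\theta<2$, combine Lemmas~\ref{lem:red} and~\ref{lem:cover} with Proposition~\ref{prop:hide}. Since $\sqrt{\rho\eps}=N^{1/2}\Gamma^{3/8}$, we get $\limsup N\mathsf C_N/\ln N\le\frac12+\frac{3\theta}8+\frac{9c}2$. Let $c\to0$.
\end{proof}

\section{Capacity Under Diffusive Motion}\label{sec:diff}
If the strand moves continuously, there are no change-points to find, and a loss persists as the SNR tends to infinity. Fix $\nu>0$. The input is a real function $u$ with spectrum in $[-\pi,\pi]$ and $\|u\|_\infty\le1$. The output is
\[
dY_t=u(X_t)\,dt+\rho^{-1/2}dW_t,\qquad X_t=t+\nu B_t,
\]
where $B$ and $W$ are independent standard Brownian motions. Let $\mathsf C_{\rm diff}(\rho)$ be the capacity per unit time. Without jitter, the pre-log of this channel is $1/2$.

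\begin{theorem}\label{thm:diff}
For every fixed $\nu>0$, $\lim_{\rho\to\infty}\mathsf C_{\rm diff}(\rho)/\ln\rho=5/12$.
\end{theorem}

In this section $P\sim\rho^c$ and $\eps:=\rho^{-1/6}$, so that $\sqrt{\rho\eps}=\rho^{5/12}$.

\begin{proof}[Proof of the upper bound]
Rescale space and time by $1+\eta$. This changes $\nu$ and $\rho$ by constant factors and the rate by the factor $1+\eta$, and it moves the spectrum strictly inside $(-\pi,\pi)$. Then $u=g*u$ for a fixed $g$ as in Section~\ref{sec:model}. The proof of Lemma~\ref{lem:red} now applies, with $u$ in the role of the strand and with pieces of duration $T=P-4G$. Indeed, $X$ leaves $[-G,P-3G]$ during a piece with negligible probability. Let $\PP_u$ be the law of the output on $[0,T]$. By Lemma~\ref{lem:cover}, it remains to show that $D(\PP_u\|\PP_v)=o(1)$ when $u,v\in\cB$ and $v=u+h$ is close to $u$. We then let $c,\eta\to0$.

Take $\zeta,\omega,\Psi$ from Lemma~\ref{lem:field}, set $X_t=0$ for $t<0$, and let
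\[
\Xi_t:=\eps^{-2}\int_{t-\eps^2}^t\zeta(X_s)\,ds-\zeta(0).
\]
The output for $u$, driven by $(B,W)$, equals the output for $v$, driven by $B+\Xi/\nu$ and $W+\sqrt\rho\int(u(X)-v(X+\Xi))\,dt$. A Brownian motion with an adapted drift $\vartheta$ has divergence at most $\frac12\E\int|\vartheta|^2$ from Wiener measure (F\"ollmer's inequality; see \cite{lehec}). Hence
\[
D(\PP_u\|\PP_v)\le C\,\E\int_0^T\Big[(\Xi_t')^2+\rho\big(u(X_t)-v(X_t+\Xi_t)\big)^2\Big]dt .
\]
Let $y:=X_{t-\eps^2}$ and $D_t:=1+\eps^{-1}\sup_{t-\eps^2\le s\le t}|X_s-y|$. The variable $D_t$ is independent of $y$ and has bounded moments of every order. Lemma~\ref{lem:field} gives $|\zeta(X_s)-\zeta(y)|\le CD_t^3\eps^{-1}\sqrt{\omega(y)}\Psi(y)$ on this interval, and $|v'(X_t)|\le CD_t\eps/\sqrt{\omega(y)}$. Expanding $v$ to second order, we obtain
\[
|\Xi'_t|\le CD_t^3\eps^{-3}\Psi(y),\qquad
|u(X_t)-v(X_t+\Xi_t)|\le C\big(D_t^4\Psi(y)+|\zeta(0)|+R^2/\eps^2\big).
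\]
The density of $X_t$ modulo $P$ is at most $C(t^{-1/2}+1)$, and $\eps\Psi(0)^2\le C\int_0^P\Psi^2$. So $\E\int_0^T\Psi(X_{t-\eps^2})^2dt\le CP\int_0^P\Psi^2$. Since $\eps^{-6}=\rho$ and $\rho R^4/\eps^4=P^{-12}$, the divergence is $O(P^{-4})$.
\end{proof}

For the lower bound, we use the fact that the path crosses each extremum many times. Its local time there is unknown, but cancels in a ratio of two exponential sums.

\begin{proof}[Proof of the lower bound]
Take $P$ even. We send $n$ vectors from a grid $\cA\subset[-\alpha,\alpha]^\cI$ of spacing $P^6\rho^{-5/12}$, through
\[
u\big((1+\eta)y\big)=\beta\Big(\cos\pi y+\sum_{i=0}^{n-1}\sum_{k\in\cI}a^{(i)}_k\psi(y-iP-k)\Big).
\]
For a small constant $\beta$, this is an admissible input. Near the extrema of one vector $a$, the other vectors contribute negligibly. Consider a maximum of $\beta U_a(\cdot/(1+\eta))$, and translate it to $0$. Minima are symmetric. Let $\bar u$ agree with this function on $[-\kappa,\kappa]$, and continue it as a $C^2$ function with constant second derivative on each side. Then $\bar u(0)=\beta M_k(a)$ and $1/C\le-\bar u''\le C$.

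Let $t_*$ be the first hitting time of the maximum, and let $s_*$ be the next multiple of $P^{-8}$. From time $s_*$, take $\lfloor P^{-2}\eps^{-2}\rfloor$ consecutive intervals of length $\eps^2$. Let $\bar Y_i$ be $\eps^{-4}$ times the increment of $Y$ over interval $i\ge0$. This is $\eps^{-2}$ times the mean of $u(X_t)$ over the interval, plus a standard Gaussian. The path leaves $[-\kappa,\kappa]$ during $[t_*,s_*+P^{-2}]$ with negligible probability, so we may analyze $\bar Y_i$ with $\bar u$ in place of $u$.

For $b=1,2$, let $F_{b,i}:=\exp(b\bar Y_i-b\bar u(0)/\eps^2)$. Let $F_{0,i}$ be $\eps^{-1}$ times the local time (occupation density) of $X$ at $0$ during interval $i$. Given the position $x$ at the start of the interval, Brownian scaling shows that $\E[F_{b,i}^2\mid x]\le Ce^{-x^2/(C\eps^2)}$ for $b=0,1,2$. Put
\[
\gamma_b:=\eps^{-1}\int\E[F_{b,i}\mid x]\,dx .
\]
Then $\gamma_0=1$ and $\gamma_1,\gamma_2\in[1/C,C]$. The point $y_k(a)$ is Lipschitz in $a$, so replacing $a$ by $a'$ multiplies $\bar u(0)-\bar u$ pointwise by $1+O(\|a-a'\|_\infty)$. Hence $\gamma_1$ and $\gamma_2$ are $C$-Lipschitz in $a$.

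Fix $b\in\{1,2\}$ and let $V_i:=F_{b,i}-\gamma_bF_{0,i}$. Both $\E|V_i|$ and $\E V_i^2$ are at most $C(i+1)^{-1/2}$. The function $x\mapsto\E[V_i\mid x]$ has integral zero and a Gaussian envelope of width $C\eps$. The heat kernel at time $j\eps^2$ has derivative at most $C/(j\eps^2)$. So the mean of $V_{i+j}$, given everything up to the end of interval $i$, is $O(1/j)$. Summing over at most $\eps^{-2}$ intervals gives
\[
\E\Big(\sum_iV_i\Big)^2\le C\eps^{-1}\ln\rho .
\]

Brownian local time at the starting point, at time $t$, is distributed as a constant multiple of $|B_t|$. Over times $t\le1$, the drift changes the law by a bounded factor on paths that stay in $[-\kappa,\kappa]$. Applying this at times $P^{-8}$ and $P^{-2}/2$ after $t_*$, we find that $\eps\sum_iF_{0,i}\ge P^{-3}$ with probability $1-O(P^{-2})$. By Chebyshev's inequality, with probability $1-O(P^{-2})$,
\[
\eps^2\ln\frac{\sum_ie^{2\bar Y_i}}{\sum_ie^{\bar Y_i}}=\beta M_k(a)+\eps^2\ln\frac{\gamma_2}{\gamma_1}+O(P^5\eps^{5/2}).
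\]
Here $\eps^{5/2}=\rho^{-5/12}$. By Lemma~\ref{lem:peaks}, the vector of main terms, as a function of $a$, multiplies supremum distances by at least $\beta/4$. So $a$ is recovered when the estimate succeeds at all its extrema.

Count leaving $[-\kappa,\kappa]$ as a failure. Then failure at one extremum is decided before the next is hit, and has conditional probability $O(P^{-2})$ given the past. Thus, with probability tending to $1$ as $n\to\infty$, at most $\eta n$ vectors are wrong, and all windows end before time $(1+\eta)^2nP$. The receiver tries all nondecreasing sequences of times $s_*$, of which there are at most $(CP^8)^{nP}$. Lemma~\ref{lem:list} gives
\[
\liminf_{\rho\to\infty}\frac{\mathsf C_{\rm diff}(\rho)}{\ln\rho}\ge\frac{(1-\eta)(5/12-6c)-8c}{(1+\eta)^2}.
\]
Let $c,\eta\to0$.
\end{proof}

\section{Conclusion and Future Work}
We found the first-order capacity of the NNC with a wide, linear, band-limited pore, geometric duplications, and Gaussian noise, for every SNR exponent $\theta>-1$ other than $\theta=2$. For $0<\theta<2$, faster sampling yields three quarters of the gain that it would yield with known dwell times. For $\theta>2$, detecting the plateaus recovers the whole loss. Under diffusive motion, five sixths of the pre-log remains.

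The shape of the transition near $\Gamma=N^2$ is open, as are the lower-order terms. Our converse uses the lack of memory of the geometric law, and it would be useful to know which other dwell laws give the same exponents. Another question is the capacity for pore responses, such as a Gaussian one, whose spectrum decays without vanishing.

\appendices
\section{Proof of Lemma \ref{lem:smooth}}
A mixed directional derivative of $\varphi$ along vectors $z_1,\dots,z_k$ has $L^1$ norm at most $\sqrt{k!}\prod_l(\|z_l\|_2/\sigma)$, in every dimension. By \eqref{eq:faint}, any partial derivative of $\mathbf m(x,e)$ of order $s\ge1$ in the real variables $x,e_1,\dots,e_\ell$ has Euclidean norm at most $C\sqrt\ell N^{-s}\le C\sigma P^{-s/2}$. The chain rule now gives
\begin{equation}\label{eq:gauss}
\big\|\partial\,\varphi(\cdot-\mathbf m(x,e))\big\|_1\le CP^{-s/2}
\end{equation}
for every partial derivative $\partial$ of order $s$ in these variables. This proves the case $j=0$.

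Let $j\ge1$, and allow step vectors with arbitrary nonnegative integer entries. The function $p_x$ is linear in $\mu$. Let $\mathsf E$ be the operator on signed measures that adds $1$ to $e_\ell$. Since $\mathbf m$ does not depend on $e_\ell$, applying $\mathsf B$ to $p_x$ is the same as applying $\mathsf E$ to $\mu$.

Choose disjoint sets $I_1,\dots,I_j\subset\{1,\dots,\ell-1\}$, each of size $\lfloor(\ell-1)/j\rfloor$. Let $\mathsf E_k$ add $1$ at a uniformly chosen zero coordinate in $I_k$, or at the first coordinate of $I_k$ if there is no zero. All these operators act on disjoint coordinates, so they commute, and
\[
(\mathsf E-1)^j\mu=\sum_{S\subseteq\{1,\dots,j\}}\ \prod_{k\in S}(\mathsf E-\mathsf E_k)\prod_{k\notin S}(\mathsf E_k-1)\,\mu .
\]

Adding a uniform new element to a uniform subset gives a uniform subset. So, on the coordinates in $I_k$, the norm of $(\mathsf E_k-1)\mu$ is the $L^1$ distance between a binomial law and its unit shift. That law has variance at least $P/C$, so the distance is at most $CP^{-1/2}$. Since $\mu$ is a product measure, $\prod_{k\notin S}(\mathsf E_k-1)\mu$ has norm at most $CP^{-(j-|S|)/2}$.

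Now fix a step vector $e$, and fix the coordinates $t_k\in I_k$ chosen by $\mathsf E_k$ for $k\in S$. All the terms of $\prod_{k\in S}(\mathsf E-\mathsf E_k)$ have the same total $n=|e|+|S|$. Up to sign, they sum to the mixed unit difference of $\varphi(y-\mathbf m(x,e))$ in the variables $e_{t_k}$, $k\in S$. This is the integral of the corresponding mixed derivative over a unit cube. After applying $\partial_x^i$, its norm is at most $CP^{-(i+|S|)/2}$, by \eqref{eq:gauss}. Multiplying the two bounds and summing over $S$ proves the lemma. \hfill$\square$

\end{document}
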